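\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Ial}{{}_0I_t^\alpha}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\LARGE\bf Convexity, complete monotonicity and\\[0.5ex]
their failure in nonlinear Caputo relaxation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{3mm}

\noindent{\bf Abstract:}
Let $\alpha\in(0,1)$, $A>0$, and let $h$ be a class-$\mathcal K$ function. Shi and Zhou recently showed that the solution of
$$
V(t)=A-\frac1{\Gamma(\alpha)}\int_0^t(t-r)^{\alpha-1}h(|V(r)|)\dd r,\qquad t\ge0,
$$
and its rescaling $W(s)=V(s^{1/\alpha})$ are non-increasing. For linear $h$ both are completely monotone, by Pollard's theorem. We examine how far the nonlinear result can be improved in this direction. For unbounded $h$, we prove that $V$ is convex for every $A$ if and only if $h^{-1/\alpha}$ is convex, and that $W$ is convex for every $A$ if and only if $1/h$ is convex. For $h(x)=x^p$, the solution admits a representation
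$$
V(t)=\int_0^\infty e^{-\lambda t}m(\lambda)\dd\lambda,\qquad m\in L^1(0,\infty),
$$
for every order $\alpha$ if and only if $p=1$ or $p\ge3/2$. It is a Stieltjes function for every order if and only if $p\ge2$, and then $V$ and $W$ are completely monotone. For $1<p<3/2$ and $\alpha$ close to $1$, complete monotonicity fails, although it holds both for $p=1$ and for $\alpha=1$. For each fixed $\alpha$, the exponent $p=1$ is isolated among those for which $W$ is completely monotone. The sign of $m$ for $3/2\le p<1+\alpha$ is left open.

\section{Introduction}

A relaxation law with memory is commonly understood as a superposition of decaying exponentials. In viscoelasticity and in the theory of dielectrics the weights are required to be non-negative, which means that the law is completely monotone \cite{GMM}. The standard example is the solution $E_\alpha(-t^\alpha)$ of the linear Caputo equation ${}^C_0D_t^\alpha V=-V$, $V(0)=1$. Its complete monotonicity follows from Pollard's theorem \cite{Pollard} that $s\mapsto E_\alpha(-s)$ is completely monotone for $0<\alpha<1$.

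The nonlinear counterpart is ${}^C_0D_t^\alpha V=-h(|V|)$, $V(0)=A>0$, that is,
\begin{equation}\label{eq:main}
V(t)=A-\frac1{\Gamma(\alpha)}\int_0^t(t-r)^{\alpha-1}h(|V(r)|)\dd r .
\end{equation}
Shi and Zhou \cite{SZ} studied \eqref{eq:main} as the comparison equation behind the fractional Lyapunov theorem. For every class-$\mathcal K$ function $h$ they proved that the solution is unique, positive and non-increasing, and that $h(V(t))\sim At^{-\alpha}/\Gamma(1-\alpha)$ as $t\to\infty$. They also singled out the rescaled function
$$
W(s):=V(s^{1/\alpha}),
$$
and showed that $W\in C^1[0,\infty)$ and $W'\le0$ when $h$ is locally H\"older continuous with exponent larger than $1-\alpha$. In the linear case, $W'\le0$ is the first of Pollard's inequalities $(-1)^nW^{(n)}\ge0$, $n\ge1$. We ask whether the others survive.

The integer-order equation suggests that they should. For $\alpha=1$ the solution is convex for every class-$\mathcal K$ function. For $h(x)=x^p$ with $p>1$ and $A=1$ it equals $(1+(p-1)t)^{-1/(p-1)}$, which is completely monotone. Neither fact carries over to $\alpha<1$ in general. At large times the memory of the initial value acts as a source term $At^{-\alpha}/\Gamma(1-\alpha)$. On the real axis this source dictates the shape of the solution. Along a complex ray it can drive the solution to zero, and a simple zero is incompatible with analyticity when $p$ is not an integer.

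We now describe the closest earlier work. Feng, Li, Liu and Xu \cite{FLLX} proved monotonicity for scalar autonomous Caputo equations with a sufficiently smooth right-hand side. Vergara and Zacher \cite{VZ} obtained two-sided bounds of order $t^{-\alpha/p}$ in the power case. These results, like those of \cite{SZ}, concern the size of the solution and the sign of its first derivative. Mainardi \cite{Mainardi} discusses the explicit spectrum of $E_\alpha(-t^\alpha)$. Luchko \cite{Luchko} and Beghin, Leonenko, Simon and Vaz \cite{BLSV} prove complete monotonicity for other fractional operators; their equations are linear and their proofs start from explicit solutions. For fractional Riccati equations, Callegaro, Grasselli and Pag\`es \cite{CGP} estimate the radius of convergence of the series in $t^\alpha$, and Gatheral and Radoi\v ci\'c \cite{GR} propose rational approximations. We know of no earlier criterion for convexity or complete monotonicity of the solution of \eqref{eq:main} with nonlinear $h$.

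Our first result settles the second derivative. Theorem \ref{thm:convex} shows that $V$ is convex if $h^{-1/\alpha}$ is convex, and that $W$ is convex if $1/h$ is convex. For unbounded $h$, each condition is also necessary for convexity to hold for all $A$. For example, with $h(x)=x+x^9$ and any $\alpha\in(0,1)$, the function $W$ is not convex when $A$ is large.

The remaining results concern $h(x)=x^p$, where $V$ and $W$ are always convex. Theorem \ref{thm:stieltjes} is a nonlinear version of Pollard's theorem: $W$ is a Stieltjes function if $p\ge2$, and $V$ is one if $p\ge1+\alpha$. It rests on Theorem \ref{thm:sector}, which continues $W$ to the sector $|\arg s|<\pi\min\{p-1,1\}$ when $p>1$. Our main counterexample, Theorem \ref{thm:angle}, shows that for $1<p<2$ no wider sector is possible uniformly in $\alpha$. Two exact thresholds follow (Theorem \ref{thm:thresholds}):
$$
\begin{aligned}
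V\text{ has an integrable signed spectrum for all }\alpha&\iff p\in\{1\}\cup[\tfrac32,\infty),\\
V\text{ is a Stieltjes function for all }\alpha&\iff p\in[2,\infty).
\end{aligned}
$$
Thus, for $\alpha$ close to $1$, the solution of ${}^C_0D_t^\alpha V=-V^{4/3}$ is not a superposition of decaying exponentials, even with weights of both signs. Theorem \ref{thm:isolated} treats each fixed order: $W$ is not completely monotone if $p<1$, or if $p>1$ is close enough to $1$. We do not decide whether $V$ is completely monotone when $3/2\le p<1+\alpha$.

Several known ideas enter the proofs. For convexity we pass to the inverse function, a familiar device for nonlinear Abel equations (see, e.g., \cite{Myd}), and use a two-point maximum argument in the spirit of Korevaar \cite{Korevaar}. The continuation to a sector applies the convex Lyapunov method of \cite{TT,SZ} to a planar system, with a Lyapunov function built for this purpose. The main counterexample uses a universal bound of Keller--Osserman type \cite{Keller} and a rescaling as $\alpha\to1$, which leads to the equation $Y'=1/t-Y^p$.

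Section \ref{sec:pre} fixes notation and recalls the results we use. Section \ref{sec:convex} deals with convexity. Section \ref{sec:positive} contains the positive results in the power case, and Section \ref{sec:negative} the counterexamples and thresholds.

\section{Preliminaries}\label{sec:pre}

Throughout, $0<\alpha<1$ and $(\Ial f)(t):=\frac1{\Gamma(\alpha)}\int_0^t(t-r)^{\alpha-1}f(r)\dd r$. A class-$\mathcal K$ function is a continuous, strictly increasing $h:[0,\infty)\to[0,\infty)$ with $h(0)=0$. The Mittag-Leffler function $E_\alpha(z)=\sum_{k\ge0}z^k/\Gamma(\alpha k+1)$ is entire of order $1/\alpha$. For $0<\phi\le\pi$ we put
$$
S_\phi:=\{z\in\mathbb C\setminus\{0\}:\ |\arg z|<\phi\}.
$$
Powers are principal unless stated otherwise. We shall use that $\frac12\le\Gamma\le1$ on $[1,2]$.

\begin{definition}
A function $f:(0,\infty)\to(0,\infty)$ is completely monotone if it is smooth and $(-1)^nf^{(n)}\ge0$ for all $n$. It is a Stieltjes function if $f(x)=a+\int_{[0,\infty)}(x+y)^{-1}\dd\mu(y)$ with $a\ge0$ and a positive measure $\mu$. It has a relaxation spectrum if $f(x)=\int_0^\infty e^{-\lambda x}m(\lambda)\dd\lambda$ for some $m\in L^1(0,\infty)$, of arbitrary sign.
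\end{definition}

Stieltjes functions are completely monotone. A function with a relaxation spectrum extends holomorphically to $S_{\pi/2}$.

\begin{lemma}\label{lem:classical}
(i) {\rm\cite[Ch.~IV, Theorem 12b and Ch.~II, Theorem 5b]{Widder}} A completely monotone function $f$ is the Laplace transform of a positive measure. If $f$ continues analytically along the interval $(-R,\infty)$, where $0\le R\le\infty$, then this transform converges for $\Re s>-R$. In particular, $f$ is holomorphic there and $|f(s)|\le f(\Re s)$.

(ii) {\rm\cite[Corollary 7.4]{SSV}} A positive function on $(0,\infty)$ is a Stieltjes function if and only if it extends holomorphically to $S_\pi$ with $\Im f(z)\le0$ for $\Im z>0$.
\end{lemma}

\begin{lemma}\label{lem:SZ}
{\rm\cite[Theorems 4.1--4.3]{SZ}} For a class-$\mathcal K$ function $h$ and $A>0$, equation \eqref{eq:main} has a unique continuous solution. It is global, positive and non-increasing, it tends to $0$ at infinity, and $A-V(t)\sim h(A)t^\alpha/\Gamma(1+\alpha)$ as $t\to0^+$.
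\end{lemma}

Since $h(V)$ is non-increasing, \eqref{eq:main} gives $A\ge h(V(t))t^\alpha/\Gamma(1+\alpha)$. Hence
\begin{equation}\label{eq:upper}
h(V(t))\le At^{-\alpha},\qquad t>0.
\end{equation}

\begin{lemma}\label{lem:marchaud}
{\rm(\cite[Theorem 5.2]{Vainikko}; see also \cite[Theorem 1]{TT})} Let $f\in C[0,T]$ be real-valued and $u=u(0)+\Ial f$. Then
\begin{equation}\label{eq:marchaud}
\Gamma(1-\alpha)f(t)=\frac{u(t)-u(0)}{t^\alpha}+\alpha\int_0^t\frac{u(t)-u(r)}{(t-r)^{1+\alpha}}\dd r,\qquad0<t\le T,
\end{equation}
where the integral converges as an improper integral. In particular, if $t_1>0$ and $u(t_1)=\max_{[0,t_1]}u$, then $f(t_1)\ge0$, with strict inequality if $u(t_1)>u(0)$.
\end{lemma}

\section{Convexity of the solution under the class-$\mathcal K$ hypothesis}\label{sec:convex}

In the next theorem, $\gamma=1$ corresponds to $V$ and $\gamma=\alpha$ to $W$. By $h^{-\nu}$ we mean the function $1/h(x)^\nu$.

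\begin{theorem}\label{thm:convex}
Let $h$ be a class-$\mathcal K$ function, $\gamma\in[\alpha,1]$ and $\nu=\gamma/\alpha$. Let $V$ solve \eqref{eq:main}.
\begin{enumerate}
\item[\rm(i)] If $h^{-\nu}$ is convex on $(0,A]$, then $s\mapsto V(s^{1/\gamma})$ is convex on $[0,\infty)$.
\item[\rm(ii)] If $h$ is unbounded and $h^{-\nu}$ is not convex on $(0,\infty)$, then $s\mapsto V(s^{1/\gamma})$ fails to be convex for all sufficiently large $A$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.}
{\bf Step 1.} We derive an equation for the inverse function. By \eqref{eq:marchaud},
\begin{equation}\label{eq:marchaudV}
\Gamma(1-\alpha)h(V(t))=\frac{A-V(t)}{t^\alpha}+\alpha\int_0^t\frac{V(r)-V(t)}{(t-r)^{1+\alpha}}\dd r .
\end{equation}
Suppose that $V$ is constant on $[t_1,t_2]$, where $0<t_1<t_2$. On this interval the left-hand side is constant. The right-hand side is strictly decreasing, because $V(t_1)<A$ and only $r<t_1$ contributes to the integral. Hence $V$ is strictly decreasing, and $A-V$ has a continuous increasing inverse $\tau:[0,A)\to[0,\infty)$.

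For $r<t=\tau(\xi)$, the difference $V(r)-V(t)$ is the length of $\{\eta\in(0,\xi):\tau(\eta)>r\}$. Tonelli's theorem therefore turns \eqref{eq:marchaudV} into
\begin{equation}\label{eq:hodograph}
\Gamma(1-\alpha)h(A-\xi)=\int_0^\xi\big(\tau(\xi)-\tau(\eta)\big)^{-\alpha}\dd\eta,\qquad0<\xi<A .
\end{equation}

\noindent{\bf Step 2.} We write \eqref{eq:hodograph} in terms of concave operations. Set $\sigma:=\tau^\gamma$ and
$$
B(u,w):=(u^{1/\gamma}-w^{1/\gamma})^\gamma\quad(u\ge w\ge0),\qquad
\mathcal M[f]:=\Big(\int_0^1f(z)^{-1/\nu}\dd z\Big)^{-\nu}\quad(f>0).
$$
The substitution $\eta=z\xi$ gives
\begin{equation}\label{eq:mean}
\mathcal M\big[z\mapsto B(\sigma(\xi),\sigma(z\xi))\big]=\psi(\xi):=\Big(\frac{\xi}{\Gamma(1-\alpha)h(A-\xi)}\Big)^{\nu}.
\end{equation}
Both $B$ and $\mathcal M$ are positively homogeneous of degree one. The function $B$ decreases in $w$. It is also superadditive: $u$ is the $\ell^{1/\gamma}$ norm of the vector $(B(u,w),w)$, and the triangle inequality applies since $1/\gamma\ge1$. The functional $\mathcal M$ is increasing, and it is superadditive by Minkowski's inequality for a negative exponent.

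\noindent{\bf Step 3.} We prove (i). The functions $\xi^\nu$ and $h(A-\xi)^{-\nu}$ are non-negative, increasing and convex on $[0,A)$. Hence $\psi$ is convex. Fix $a\in(0,A)$ and consider the continuous function
$$
Q(\xi_1,\xi_2):=\frac{2\sigma\big((\xi_1+\xi_2)/2\big)}{\sigma(\xi_1)+\sigma(\xi_2)},\qquad(\xi_1,\xi_2)\in[0,a]^2\setminus\{(0,0)\}.
$$
By Lemma \ref{lem:SZ}, $\sigma(\xi)\sim c\,\xi^\nu$ as $\xi\to0$, with $c>0$. Since $\nu\ge1$, we have $\limsup Q\le1$ at the origin.

Suppose that $Q>1$ somewhere. Then $Q$ attains its maximum $\Lambda>1$ at some point $(\xi_1,\xi_2)$. With $\xi:=(\xi_1+\xi_2)/2>0$,
$$
\sigma(z\xi)\le\frac\Lambda2\big(\sigma(z\xi_1)+\sigma(z\xi_2)\big),\qquad0<z\le1,
$$
and equality holds at $z=1$. The properties of $B$ yield
$$
B(\sigma(\xi),\sigma(z\xi))\ge\frac\Lambda2\sum_{i=1}^2B(\sigma(\xi_i),\sigma(z\xi_i)).
$$
Apply $\mathcal M$ and use \eqref{eq:mean}, omitting the $i$th term if $\xi_i=0$. We obtain
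$$
\psi(\xi)\ge\frac\Lambda2\big(\psi(\xi_1)+\psi(\xi_2)\big)\ge\Lambda\psi(\xi),
$$
which contradicts $\psi(\xi)>0$. Thus $Q\le1$ for every $a$, and $\sigma$ is convex. Its inverse $s\mapsto A-V(s^{1/\gamma})$ is therefore concave.

\noindent{\bf Step 4.} We prove (ii). Let $k:[0,\infty)\to[0,\infty)$ be the inverse function of $h$. Put $v_A(t):=V(A^{1/\alpha}t)$ and $g_A:=h(v_A)$, so that $\Ial g_A=1-v_A/A$. By \eqref{eq:upper}, $v_A(t)\le k(t^{-\alpha})$. Hence $v_A/A\to0$ boundedly on $(0,\infty)$ as $A\to\infty$, and
$$
\int_0^tg_A(r)\dd r={}_0I_t^{1-\alpha}\Big(1-\frac{v_A}A\Big)(t)\longrightarrow\frac{t^{1-\alpha}}{\Gamma(2-\alpha)}.
$$
The functions on the left are concave and the limit is differentiable, so the derivatives converge as well. Thus $g_A(t)\to t^{-\alpha}/\Gamma(1-\alpha)$, and
$$
v_A(s^{1/\gamma})\longrightarrow k\big(s^{-1/\nu}/\Gamma(1-\alpha)\big),\qquad s>0 .
$$
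If $V(s^{1/\gamma})$ were convex along a sequence $A\to\infty$, this decreasing limit would be convex. So would be its inverse $x\mapsto(\Gamma(1-\alpha)h(x))^{-\nu}$, contrary to the hypothesis.
\hfill$\Box$

\begin{remark}
For $h\in C^2(0,\infty)$, convexity of $h^{-\nu}$ means $hh''\le(1+\nu)(h')^2$. Every power $x^p$, $p>0$, satisfies this. For $h(x)=x+x^n$ with $n>2$, put $z=x^{n-1}$. Then
$$
\frac{hh''}{(h')^2}=\frac{n(n-1)z(1+z)}{(1+nz)^2},
$$
whose maximum $n/4$ is attained at $z=1/(n-2)$. Consequently $W$ is convex for every $A$ exactly when $n\le8$, and $V$ is convex for every $A$ exactly when $n\le4+4/\alpha$. So for no order $\alpha\in(0,1)$ can the monotonicity in \cite{SZ} be improved to convexity, even among polynomials with non-negative coefficients.
\end{remark}

\section{Analytic continuation and complete monotonicity in the power case}\label{sec:positive}

From now on $h(x)=x^p$ with $p>0$, and $A=1$. This loses nothing, since the solution for $h(x)=\kappa x^p$ and a general $A$ is $AV((\kappa A^{p-1})^{1/\alpha}t)$. We write $V_{\alpha,p}$ and $W_{\alpha,p}$ when the parameters matter. Let $\mathcal O_p$ be the set of $s\in\mathbb C$ for which
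\begin{equation}\label{eq:complex}
v=1-s\,\Ial(v^p)
\end{equation}
has a continuous solution $v:[0,1]\to S_\pi$. For $s\ge0$ one such solution is $v(t)=V(s^{1/\alpha}t)$, and $v(1)=W(s)$.

\begin{lemma}\label{lem:ift}
For $s\in\mathcal O_p$ the solution $v$ is unique, so $W(s):=v(1)$ extends $W$ to $\mathcal O_p$. The set $\{(s,p):s\in\mathcal O_p\}$ is open in $\mathbb C\times(0,\infty)$. On this set $W$ is continuous in $(s,p)$ and holomorphic in $s$. Moreover, $\mathcal O_p$ contains the disc $|s|\le c_p:=\frac14(\frac23)^p$, on which $|W-1|\le\frac12$.
\end{lemma}

\noindent{\bf Proof.}
The map $z\mapsto z^p$ is Lipschitz on compact subsets of $S_\pi$, and the $n$th power of $\Ial$ has norm $1/\Gamma(n\alpha+1)$ on $C([0,1];\mathbb C)$. Uniqueness follows by iteration.

The map $(s,p,v)\mapsto v-1+s\,\Ial(v^p)$ is holomorphic on the open set where $v([0,1])\subset S_\pi$. Its derivative in $v$ is $w\mapsto w+sp\,\Ial(v^{p-1}w)$, which is inverted by a convergent Neumann series. The implicit function theorem gives the openness, continuity and holomorphy.

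For $|s|\le c_p$, the compact map $v\mapsto1-s\,\Ial(v^p)$ sends the ball $\|v-1\|_\infty\le\frac12$ into itself. Schauder's theorem gives the last assertion.
\hfill$\Box$

\begin{theorem}\label{thm:sector}
Let $p>1$ and $\Theta:=\pi\min\{p-1,1\}$. Then $S_\Theta\subset\mathcal O_p$. For $s=\rho e^{i\theta}$ with $\rho>0$ and $0<\theta<\Theta$,
\begin{equation}\label{eq:arg}
-\frac{\theta}{p-1}<\arg W(s)<0 .
\end{equation}
For each $\theta_0<\Theta$ there is a constant $C$ such that $|W(s)|\le C(1+|s|)^{-1/p}$ whenever $|\arg s|\le\theta_0$.
\end{theorem}

\noindent{\bf Proof.}
Fix $s$ as in \eqref{eq:arg}, and put $b:=p-1$ and $\omega:=\theta/b$. Both $\theta$ and $\omega$ lie in $(0,\pi)$.

\noindent{\bf Step 1.} We construct a convex Lyapunov function on the convex cone
$$
\Sigma:=\{re^{-i\vartheta}:\ r\ge0,\ 0\le\vartheta\le\omega\}.
$$
Let
$$
N(re^{-i\vartheta}):=r\,n(\vartheta),\qquad n(\vartheta):=\big(\cos(b\vartheta-\theta/2)\big)^{-1/b}.
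$$
Since $|b\vartheta-\theta/2|<\pi/2$, the function $n$ is log-convex and $n\ge1$. The Hessian of $N$ has eigenvalues $0$ and $(n+n'')/r$. Hence $N$ is convex, and $N(z)\ge|z|$.

Let $z$ be an interior point of $\Sigma$, and let $\ell_z$ be the differential of $N$ at $z$, a real-linear functional on $\mathbb C$. Then
\begin{equation}\label{eq:ell}
\ell_z\le N\ \text{ on }\Sigma,\qquad\ell_z(z)=N(z),\qquad\ell_z(-sz^p)=-\kappa N(z)^p,
\end{equation}
where $\kappa:=\rho\cos(\theta/2)>0$. The first two relations follow from convexity and homogeneity. For the third, differentiate the identity $N(z)^{-b}=\Re(e^{-i\theta/2}z^{-b})$ in the direction $-sz^p$. This gives
$$
-bN(z)^{-p}\ell_z(-sz^p)=b\Re(e^{-i\theta/2}s)=b\kappa .
$$

\noindent{\bf Step 2.} We set up a comparison. Let $\bar v$ be the solution of \eqref{eq:main} with nonlinearity $\kappa x^p$ and initial value $A_\theta:=2N(1)=2(\cos(\theta/2))^{-1/b}$. Choose a bounded continuous $F:\mathbb C\to\mathbb C$ with $F(z)=-sz^p$ on the compact set $K:=\{z\in\Sigma:|z|\le A_\theta\}$. By Schauder's theorem, $v=1+\Ial F(v)$ has a continuous solution on $[0,1]$. We claim that
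\begin{equation}\label{eq:claim}
v(t)\in\operatorname{int}\Sigma\quad\text{and}\quad N(v(t))<\bar v(t),\qquad0<t\le1 .
\end{equation}
This holds for small $t>0$, because $v(t)=1-st^\alpha/\Gamma(1+\alpha)+o(t^\alpha)$ and $\Im s>0$.

\noindent{\bf Step 3.} Suppose that \eqref{eq:claim} first fails at $t_1\in(0,1]$, and put $z:=v(t_1)$. On $[0,t_1]$ we have $v\in K$, so $F(v)=-sv^p$. We apply Lemma \ref{lem:marchaud} in three cases.

(a) Let $z$ be real and positive. Then $\Im v$ attains its maximum over $[0,t_1]$ at $t_1$, so $\Im(-sz^p)\ge0$. But $\Im(-sz^p)=-\rho z^p\sin\theta<0$.

(b) Let $z=re^{-i\omega}$ with $r\ge0$. The function $u:=-\Im(e^{i\omega}v)$ is non-positive on $[0,t_1]$, with $u(t_1)=0$ and $u(0)=-\sin\omega<0$. Hence $\Im(e^{i\omega}sz^p)>0$. But $e^{i\omega}sz^p=\rho r^p$ is real, since $\omega+\theta=p\omega$.

(c) Let $z\in\operatorname{int}\Sigma$ and $N(z)=\bar v(t_1)$. By \eqref{eq:ell}, the function $u:=\ell_z(v)-\bar v$ is non-positive on $[0,t_1]$, with $u(t_1)=0>u(0)$. Hence $\ell_z(-sz^p)+\kappa\bar v(t_1)^p>0$. By \eqref{eq:ell} again, this quantity is zero.

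Each case is contradictory, so \eqref{eq:claim} holds. Therefore $v$ solves \eqref{eq:complex}, $s\in\mathcal O_p$, and \eqref{eq:arg} is true. Finally, \eqref{eq:upper} gives
$$
|W(s)|\le\bar v(1)\le\min\{A_\theta,(A_\theta/\kappa)^{1/p}\}.
$$
The bound for $\theta=0$ follows by continuity, and negative $\theta$ is handled by complex conjugation.
\hfill$\Box$

\begin{theorem}\label{thm:stieltjes}
Let $0<\alpha<1$.
\begin{enumerate}
\item[\rm(i)] If $p\ge2$, then $W$ and $W^{p-1}$ are Stieltjes functions.
\item[\rm(ii)] If $p\ge1+\alpha$, then $V$ is a Stieltjes function.
\item[\rm(iii)] If $p>1+\alpha/2$, then $V$ has a relaxation spectrum.
\end{enumerate}
In particular, the functions in (i) and (ii) are completely monotone.
\end{theorem}

\noindent{\bf Proof.}
For $p\ge2$ we have $\Theta=\pi$. By \eqref{eq:arg}, both $W$ and $W^{p-1}$ map the upper half-plane into the lower one. For $p\ge1+\alpha$ we have $\alpha\pi\le\Theta$, so $V(t)=W(t^\alpha)$ is holomorphic on $S_\pi$. If $\Im t>0$, then $-\pi\le-\alpha\pi/(p-1)<\arg V(t)<0$. Lemma \ref{lem:classical}(ii) now gives (i) and (ii).

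For (iii), choose $\phi\in(\pi/2,\pi)$ with $\alpha\phi<\Theta$. Theorem \ref{thm:sector} and the analyticity of $W$ at $0$ show that
$$
|V(t)|\le C|t|^{-\alpha/p},\qquad|V(t)-1|\le C|t|^\alpha,\qquad|\arg t|\le\phi .
$$
Let $\mathcal C$ be the boundary of $S_\phi$, oriented upwards, and define
$$
m(\lambda):=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda t}V(t)\dd t=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda t}(V(t)-1)\dd t,\qquad\lambda>0 .
$$
The two expressions give $|m(\lambda)|\le C\min\{\lambda^{\alpha/p-1},\lambda^{-1-\alpha}\}$, so $m\in L^1(0,\infty)$. By Fubini's theorem and Cauchy's formula, for $x>0$,
$$
\int_0^\infty e^{-\lambda x}m(\lambda)\dd\lambda=\frac1{2\pi i}\int_{\mathcal C}\frac{V(t)}{x-t}\dd t=V(x).
$$
This proves (iii).
\hfill$\Box$

\begin{remark}
Let $p\ge2$. Since $W$ is analytic at $0$, part (i) gives $W(s)=\int(1+sx)^{-1}\dd\mu(x)$ with a compactly supported probability measure $\mu$ on $[0,\infty)$. By Markov's theorem \cite[Ch.~5]{BGM}, the $[n-1/n]$ Pad\'e approximants of such a function converge to it locally uniformly on $S_\pi$. For example, the Pad\'e approximants of the series in $t^\alpha$ for the Riccati equation ${}^C_0D_t^\alpha V=-V^2$ converge to the solution for all $t>0$.
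\end{remark}

\section{Failure of complete monotonicity and the sharp thresholds}\label{sec:negative}

We first show that every holomorphic extension of $W$ to a sector or half-plane still satisfies the equation. No growth condition is assumed.

\begin{lemma}\label{lem:extension}
Let $\Omega$ be a sector $S_\theta$, or a set $\{\Re s>-R\}$ with $0<R\le\infty$. Suppose that $W$ extends holomorphically from $(0,\infty)$ to $\Omega$. Then
\begin{equation}\label{eq:P}
P(s):=\frac1{\Gamma(1-\alpha)\,s}\Big[1-W(s)+\alpha\int_0^1\frac{W(sr^\alpha)-W(s)}{(1-r)^{1+\alpha}}\dd r\Big]
\end{equation}
is holomorphic on $\Omega$ and equals $W^p$ on $(0,\infty)$. Moreover, on $\Omega$,
\begin{equation}\label{eq:Pint}
|P(s)|=|W(s)|^p,\qquad W(s)=1-\frac s{\Gamma(\alpha)}\int_0^1(1-r)^{\alpha-1}P(sr^\alpha)\dd r .
\end{equation}
In particular, if $W$ has a zero of order $n$ in $\Omega$, then $np$ is an integer.
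\end{lemma}

\noindent{\bf Proof.}
On the connected set $\Omega\cap\{|s|<c_p\}$ the extension agrees with that of Lemma \ref{lem:ift}, so it is bounded near $0$. The numerator in the integral in \eqref{eq:P} is $O(1-r)$, locally uniformly in $s$. If $0\in\Omega$, the bracket vanishes at $s=0$. Hence $P$ is holomorphic.

By \eqref{eq:marchaudV}, $P=W^p$ on $(0,\infty)$, and thus in a complex neighbourhood of $s=1$. The function $\log|P|-p\log|W|$ is harmonic on the connected set $\{PW\ne0\}$ and vanishes near $1$. It therefore vanishes identically, which gives the first identity in \eqref{eq:Pint}. The second holds for $s>0$ by \eqref{eq:main}, and both of its sides are holomorphic. At a zero of $W$ of order $n$, the function $P$ vanishes to order $np$.
\hfill$\Box$

\begin{theorem}\label{thm:angle}
Let $0<p<2$, $p\ne1$, and $\pi\max\{p-1,0\}<\phi\le\pi$. There is $\alpha_0<1$ such that, for $\alpha_0<\alpha<1$, neither $V_{\alpha,p}$ nor $W_{\alpha,p}$ extends holomorphically to $S_\phi$.
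\end{theorem}

\noindent{\bf Proof.}
An extension of $W$ gives one of $V(t)=W(t^\alpha)$, so it suffices to treat $V$. Suppose that $V=V_{\alpha,p}$ extends to $S_\phi$ for a sequence of orders $\alpha\to1$, all at least $\frac12$. By Lemma \ref{lem:ift},
\begin{equation}\label{eq:vertex}
|V(t)|\le\tfrac32\qquad\text{for }t\in S_\phi,\ |t|\le c:=c_p^2 .
\end{equation}
After decreasing $\phi$ slightly, we may assume that each $V$ is bounded on every truncated sector $D_R:=S_\phi\cap\{|t|<R\}$, $R\ge1$. Lemma \ref{lem:extension} applies with $\Omega=S_{\alpha\phi}$. Below, $C$ denotes constants which may depend on $p$ and $R$, but not on $\alpha$.

\noindent{\bf Step 1.} We dispose of the case $p<1$. By \eqref{eq:Pint}, the number $M:=\sup_{D_R}|V|$ satisfies $M\le1+2RM^p$, so $M\le C$. By Montel's theorem, a subsequence converges to a holomorphic function $Y$ on $S_\phi$. On $(0,\infty)$, dominated convergence gives $Y\ge0$ and $Y(t)=1-\int_0^tY^p\dd r$. Hence $Y(0^+)=1$ and $Y(t)=0$ for $t\ge1/(1-p)$. This contradicts the identity theorem.

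\noindent{\bf Step 2.} From now on $1<p<2$. We rescale by setting
$$
q:=\frac1{p-1},\qquad\beta:=\alpha q,\qquad\delta:=\frac1{\Gamma(1-\alpha)},\qquad L:=\delta^{-1/\beta},
$$
$$
y(t):=\delta^{-1}V(Lt),\qquad G(t):=\delta^{-p}P\big((Lt)^\alpha\big).
$$
The ratio $\delta/(1-\alpha)=1/\Gamma(2-\alpha)$ is at most $2$ and tends to $1$. Since $L^{-\alpha}=\delta^{p-1}$, Lemma \ref{lem:extension} gives $|G|=|y|^p$ and
\begin{equation}\label{eq:G}
G(t)=t^{-\alpha}\Big[1-\delta y(t)+\alpha\delta\int_0^1\frac{y(tr)-y(t)}{(1-r)^{1+\alpha}}\dd r\Big],\qquad t\in S_\phi .
\end{equation}

\noindent{\bf Step 3.} We prove a bound independent of $\alpha$. Let $d(t):=\operatorname{dist}(t,\partial D_R)$ and
$$
M:=\sup_{t\in D_R}d(t)^\beta|y(t)|<\infty .
$$
Fix $t\in D_R$ and write $d=d(t)$, so that $d\le|t|<R$. For $0<r\le1$ we have $rD_R\subset D_R$, and hence $d(tr)\ge rd$. If $L|t|r\le c$, then $\delta|y(tr)|\le\frac32$ by \eqref{eq:vertex}. Otherwise $r>c/(LR)$, and $\delta L^\beta=1$ gives
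$$
\delta|y(tr)|\le\delta M(rd)^{-\beta}\le(R/c)^\beta Md^{-\beta}.
$$
In both cases,
\begin{equation}\label{eq:ray}
\delta|y(tr)|\le C(1+M)d^{-\beta},\qquad0<r\le1 .
\end{equation}

Split the integral in \eqref{eq:G} at $r=1-\eta$, where $\eta:=d/(4|t|)\le\frac14$. By \eqref{eq:ray}, the part with $r<1-\eta$ contributes at most $C(1+M)d^{-\beta}\eta^{-\alpha}$ to the bracket. Cauchy's estimate gives $|y'(z)|\le CMd^{-\beta-1}$ for $|z-t|\le d/4$. So the remaining part contributes at most
$$
CMd^{-\beta-1}|t|\,\frac{\delta}{1-\alpha}\,\eta^{1-\alpha}\le CMd^{-\beta}\eta^{-\alpha}.
$$
The term $1-\delta y(t)$ is bounded by $C(1+M)d^{-\beta}$. As $|t|\eta=d/4$, we conclude that
$$
|y(t)|^p=|G(t)|\le C(1+M)d^{-\beta-\alpha}.
$$
Now $\beta+\alpha=\beta p$. Taking the supremum over $t$ gives $M^p\le C(1+M)$, and hence $M\le C$.

\noindent{\bf Step 4.} We pass to the limit. By Step 3 and a diagonal argument, a subsequence of the functions $y$ converges locally uniformly on $S_\phi$ to a holomorphic function $Y$, and
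\begin{equation}\label{eq:Ybound}
|Y(t)|\le Cd(t)^{-q},\qquad t\in D_R .
\end{equation}
Fix $t\in S_\phi$. The functions $r\mapsto\delta y(tr)$ are uniformly bounded by \eqref{eq:ray}, and they tend to $0$ pointwise on $(0,1]$. Thus the contribution of $r\le\frac12$ to \eqref{eq:G} tends to $0$. For $r\ge\frac12$,
$$
y(tr)-y(t)=-ty'(t)(1-r)+O((1-r)^2)
$$
uniformly in $\alpha$, while $\alpha\delta\int_{1/2}^1(1-r)^{-\alpha}\dd r\to1$. Therefore $G(t)\to H(t):=1/t-Y'(t)$. We have $|H|=|Y|^p$ on $S_\phi$. On the positive axis, $Y\ge0$ and $H=Y^p$.

The function $Y$ has no zero in $S_\phi$. Indeed, $Y(t_0)=0$ implies $H(t_0)=0$, and so $Y'(t_0)=1/t_0\ne0$. Then the holomorphic function $H$ would vanish at $t_0$ to the non-integer order $p$.

Consequently $Y'=1/t-Y^p$ on $S_\phi$, and $U(t):=t^qY(t)$ satisfies
\begin{equation}\label{eq:U}
tU'=\Phi(U)+t^q,\qquad\Phi(U):=qU-U^p .
\end{equation}
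Here $Y^p$ and $U^p$ denote the holomorphic branches on $S_\phi$ that are positive on $(0,\infty)$.

\noindent{\bf Step 5.} We show that $U(t)\to U_0:=q^q$ as $t\to0$. The function $\Phi$ is concave on $(0,\infty)$ and positive on $(0,U_0)$, with $\Phi(U_0)=0$ and $\Phi'(U_0)=-1$.

First, $U\ge U_0$ on $(0,\infty)$. Suppose instead that $U(t_1)<U_0$. Since $U'>0$ wherever $U<U_0$, we have $U\le U(t_1)$ on $(0,t_1]$. On that interval $tU'\ge\varepsilon U$, where $\varepsilon:=q-U(t_1)^{p-1}>0$. Thus $U=O(t^\varepsilon)$, and $a:=Y^{p-1}=U^{p-1}/t$ is integrable near $0$. From $Y'+aY=1/t$ we get
$$
\Big(e^{\int_0^ta(r)\dd r}\,Y(t)\Big)'\ge\frac1t .
$$
This forces $Y<0$ near $0$, a contradiction.

By \eqref{eq:Ybound}, $U$ is bounded near $0$ in every smaller sector. Concavity gives $\Phi(U)\le-(U-U_0)$ on the positive axis, so $(t(U-U_0))'\le t^q$ by \eqref{eq:U}. Integrating from $0$,
$$
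0\le U(t)-U_0\le\frac{t^q}{q+1},\qquad t>0 .
$$
Vitali's theorem, applied to the dilates $t\mapsto U(\lambda t)$ as $\lambda\to0$, shows that $U(t)\to U_0$ as $t\to0$, uniformly in every smaller sector. In particular, $U^p$ is the principal power there when $|t|$ is small.

\noindent{\bf Step 6.} We reach a contradiction on the ray $\arg t=\pi/q=(p-1)\pi$, which lies in $S_\phi$. By \eqref{eq:U}, the function $u(r):=U(re^{i\pi/q})$ satisfies
$$
ru'=\Phi(u)-r^q,\qquad u(0^+)=U_0 .
$$
Since $\Phi$ is holomorphic near $U_0$ and real on the real axis, taking imaginary parts gives $r(\Im u)'=(-1+o(1))\Im u$ as $r\to0$. Hence $(\Im u)^2$ is non-increasing for small $r$. It tends to $0$ as $r\to0$, so it vanishes for small $r$. By analyticity, $u$ is real for all $r>0$.

As $u$ has no zero, both $u$ and the branch $u^p$ stay positive. The positive function $w:=r^{-q}u$ then satisfies
$$
rw'=-1-r^{-q}u^p\le-1,\qquad r>0 .
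$$
Thus $w(r)\to-\infty$ as $r\to\infty$. This contradiction completes the proof.
\hfill$\Box$

\medskip
Combining Theorems \ref{thm:stieltjes} and \ref{thm:angle}, we obtain the two thresholds.

\begin{theorem}\label{thm:thresholds}
Let $p>0$.
\begin{enumerate}
\item[\rm(i)] $V_{\alpha,p}$ has a relaxation spectrum for every $\alpha\in(0,1)$ if and only if $p=1$ or $p\ge3/2$. For every other $p$ and all $\alpha$ sufficiently close to $1$, neither $V_{\alpha,p}$ nor $W_{\alpha,p}$ is completely monotone.
\item[\rm(ii)] $V_{\alpha,p}$ is a Stieltjes function for every $\alpha\in(0,1)$ if and only if $p\ge2$. The same holds for $W_{\alpha,p}$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof.}
(i) If $p\ge3/2$, Theorem \ref{thm:stieltjes}(iii) applies to every $\alpha$. If $p=1$, the spectrum is the classical density \cite{Mainardi}
$$
m(\lambda)=\frac1\pi\,\frac{\lambda^{\alpha-1}\sin\pi\alpha}{\lambda^{2\alpha}+2\lambda^\alpha\cos\pi\alpha+1}.
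$$
For the other exponents, apply Theorem \ref{thm:angle} with $\phi=\pi/2$. A function that is completely monotone, or has a relaxation spectrum, would extend holomorphically to $S_{\pi/2}$.

(ii) Sufficiency follows from Theorem \ref{thm:stieltjes}. For $p<2$ with $p\ne1$, apply Theorem \ref{thm:angle} with $\phi=\pi$. For $p=1$, note that $xf(x)$ is non-decreasing for every Stieltjes function $f$. Both $V_{\alpha,1}(x)$ and $W_{\alpha,1}(x)$ tend to $e^{-x}$ as $\alpha\to1$, and $xe^{-x}$ is not non-decreasing.
\hfill$\Box$

\medskip
The last result needs no restriction on the order.

\begin{theorem}\label{thm:isolated}
For every $\alpha\in(0,1)$ there is $\varepsilon_\alpha>0$ such that, for $0<p<1+\varepsilon_\alpha$, the function $W_{\alpha,p}$ is completely monotone if and only if $p=1$.
\end{theorem}

\noindent{\bf Proof.}
The case $p=1$ is Pollard's theorem.

\noindent{\bf Step 1.} Let $p<1$. For $s<0$, choose $M$ with $1+2|s|M^p\le M$. Schauder's theorem gives a solution of \eqref{eq:complex} with $1\le v\le M$. Hence $\mathbb R\subset\mathcal O_p$.

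If $W$ were completely monotone, it would be entire by Lemma \ref{lem:classical}(i). By \eqref{eq:Pint}, $M(R):=\max_{|s|\le R}|W(s)|$ would satisfy $M(R)\le1+2RM(R)^p$. Then $M(R)=O(R^{1/(1-p)})$, and $W$ would be a polynomial. This is impossible, since $W(0)=1$ and $W(s)\to0$ as $s\to+\infty$.

\noindent{\bf Step 2.} Let $p>1$. The function $W_{\alpha,1}(s)=E_\alpha(-s)$ has a complex zero. Otherwise Hadamard's theorem would make it the exponential of a polynomial, which is incompatible with $E_\alpha(-s)\sim1/(\Gamma(1-\alpha)s)$ as $s\to+\infty$. Let $s_0$ be a zero, let $n_0$ be its order, and fix $R>|s_0|$.

For $p=1$ and real $s$, the solution $E_\alpha(-st^\alpha)$ of \eqref{eq:complex} is positive, so $\mathbb R\subset\mathcal O_1$. By Lemma \ref{lem:ift} and compactness, $[-R,\infty)\subset\mathcal O_p$ for $p$ near $1$, and $W_{\alpha,p}\to W_{\alpha,1}$ uniformly on $[-R,R]$ as $p\to1$.

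Suppose that $W_{\alpha,p}$ is completely monotone along a sequence $p\downarrow1$. By Lemma \ref{lem:classical}(i), these functions are holomorphic on $\Re s>-R$ and bounded there by $W_{\alpha,p}(-R)$, hence uniformly. By Vitali's theorem they converge locally uniformly to $E_\alpha(-s)$. By Hurwitz's theorem, they eventually have a zero near $s_0$ of some order $n$ with $1\le n\le n_0$. Lemma \ref{lem:extension} requires $np$ to be an integer, which is impossible when $1<p<1+1/n_0$.
\hfill$\Box$

\begin{remark}
The constants $\alpha_0$ and $\varepsilon_\alpha$ come from compactness arguments and are not explicit. Let $\mathcal P$ be the set of exponents $p$ such that $V_{\alpha,p}$ is completely monotone for every $\alpha\in(0,1)$. We have proved
$$
\{1\}\cup[2,\infty)\ \subset\ \mathcal P\ \subset\ \{1\}\cup[\tfrac32,\infty).
$$
To determine $\mathcal P$, it remains to decide whether the spectrum constructed in Theorem \ref{thm:stieltjes}(iii) is non-negative when $3/2\le p<1+\alpha$.
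\end{remark}

\end{document}
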